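\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[A forward proof of the reachable set characterization]{Reachable set for Hamilton-Jacobi equations with convex Hamiltonian: a proof without backward solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Esteve-Yag\"ue and Zuazua on the equation $\partial_t u+H(\nabla_x u)=0$, where $H:\R^N\to\R$ is any convex function. The theorem says that a Lipschitz function is the viscosity solution at time $T>0$ for some Lipschitz initial datum if and only if, at every point, it is touched globally from above by a function $T H^\ast((\cdot-x_0)/T)+c$. We obtain the initial datum by replacing each of these functions by a cone and taking the lower envelope. Besides the classical Hopf-Lax formula, the proof needs a single estimate, which comes straight from the definition of a Lipschitz function. Backward viscosity solutions and the backward-forward reachability criterion are not used.
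\end{abstract}


\maketitle

\section{Introduction}

This note concerns the initial-value problem
\begin{equation}\label{HJ}
\left\{
\begin{array}{ll}
\partial_t u + H(\nabla_x u) = 0 & \text{in } (0,T)\times\R^N,\\[2pt]
u(0,\cdot)=u_0 & \text{in } \R^N,
\end{array}\right.
\end{equation}
with $N\geq 1$, $T>0$ and $u_0$ in the space $\Lip(\R^N)$ of globally Lipschitz functions. The only hypothesis on $H:\R^N\to\R$ is convexity. We write $S_T^+u_0:=u(T,\cdot)$, where $u$ is the viscosity solution \cite{CL} of \eqref{HJ}, and we call
$$
\mathcal{R}_T:=\{S_T^+u_0\ :\ u_0\in\Lip(\R^N)\}\subset\Lip(\R^N)
$$
the \emph{reachable set}.

Deciding whether a target belongs to $\mathcal{R}_T$ is the existence part of the inverse-design problem for \eqref{HJ}. For smooth, strictly convex Hamiltonians, this problem was studied in \cite{CP20,EZ20}; see also the survey \cite[Section 3.3.2]{Ren}. For arbitrary convex Hamiltonians, $\mathcal{R}_T$ was characterized by Esteve-Yag\"ue and Zuazua \cite{EZ22}. Our purpose is to prove their main theorem, under the same hypotheses, by a simpler argument.

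\subsection{Characterization of the reachable set}

Let
$$
H^\ast(q):=\sup_{p\in\R^N}\{p\cdot q-H(p)\}\in(-\infty,+\infty]
$$
be the Legendre-Fenchel transform of $H$. By a \emph{test function} we mean a function
$$
\varphi(z)=T\,H^\ast\left(\frac{z-x_0}{T}\right)+c,\qquad\text{with } x_0\in\R^N,\ c\in\R.
$$
As in \cite{EZ22}, $\mathcal{F}_T(u_T)$ denotes the set of test functions satisfying $\varphi\geq u_T$ in all of $\R^N$.

\begin{theorem}[{\cite[Theorem 1]{EZ22}}]\label{thm: main}
Assume that $H:\R^N\to\R$ is convex and that $T>0$. A function $u_T\in\Lip(\R^N)$ belongs to $\mathcal{R}_T$ if and only if, at each point $x\in\R^N$, some $\varphi\in\mathcal{F}_T(u_T)$ satisfies $\varphi(x)=u_T(x)$.
\end{theorem}

To our knowledge, the only proof written in this generality is that of \cite{EZ22}. There, both implications go through the operator $S_T^-$ that solves the equation backward in time \cite{BCJS}. In addition to the Hopf-Lax formula, that proof rests on three results:
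\begin{enumerate}
\item the terminal-value problem is well posed in the class of backward viscosity solutions, so that $S_T^-$ maps $\Lip(\R^N)$ into itself;
\item $S_T^-$ is given by a backward Hopf-Lax formula;
\item $u_T\in\mathcal{R}_T$ if and only if $S_T^+S_T^-u_T=u_T$, a criterion whose proof is referred to \cite{EZ20}.
\end{enumerate}

We use none of these. The Hopf-Lax formula writes a reachable function as a minimum of test functions, so necessity can be read off from it. The real task is the converse, where one has to produce an initial datum that is finite everywhere and Lipschitz, although $H^\ast$ may take the value $+\infty$. We do this by the substitution
$$
T\,H^\ast\left(\frac{\cdot-x_0}{T}\right)+c\qquad\longrightarrow\qquad \Lip(u_T)\,|\cdot-x_0|+c,
$$
where $\Lip(u_T)$ is the Lipschitz constant of the target. The target is the lower envelope of the functions on the left, and the initial datum is the lower envelope of the cones on the right. One inequality, \eqref{key} below, shows both that this datum is finite and that its evolution lies above the target. The opposite bound holds by construction.

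The tools are classical. Lower envelopes of cones are McShane's device for extending Lipschitz functions \cite{McS}, known in variational analysis as Pasch-Hausdorff envelopes \cite[Example 9.11]{RW}. Inequality \eqref{key} reflects the commutativity and associativity of infimal convolution \cite{Str}. When no regularity is required of the unknown, equations such as $S_T^+u_0=u_T$ have long been studied by duality; see \cite{AGK,MV}. The closest argument we know is due to Colombo and Perrollaz \cite[proof of Theorem 2.1, steps 1 and 7]{CP24}, for $N=1$ and smooth, strictly convex, superlinear $H$. They take the backward Hopf-Lax formula as the definition of the datum and verify its Lipschitz bound by translating the target. We use the same translation invariance, but without the backward formula, and our datum need not be the backward one (Remark \ref{rmk: backward}).

\subsection{Structural properties of the reachable set}

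The construction only needs the target to be an infimum of test functions, attained or not. It therefore also gives the following statement, whose second part extends \cite[Corollary 4(i)]{EZ22} from two functions to arbitrary families.

\begin{corollary}\label{cor: inf}
Let $H:\R^N\to\R$ be convex, $T>0$ and $u_T\in\Lip(\R^N)$.
\begin{enumerate}
\item If $u_T$ is the pointwise infimum of a family of test functions, then $u_T=S_T^+u_0$ for some $u_0\in\Lip(\R^N)$ with $\Lip(u_0)\leq\Lip(u_T)$.
\item If $u_T$ is the pointwise infimum of a family of elements of $\mathcal{R}_T$, then $u_T\in\mathcal{R}_T$.
\end{enumerate}
\end{corollary}

Section \ref{sec: HJ} contains the proofs. We state the Hopf-Lax formula in subsection \ref{subsec: prelim}, prove the theorem in subsection \ref{subsec: proof}, and deduce the corollary in subsection \ref{subsec: cor}. Section \ref{sec: conclusions} gathers some closing comments.

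\section{Hamilton-Jacobi equations}\label{sec: HJ}

Throughout this section we set
$$
L(z):=T\,H^\ast\left(\frac{z}{T}\right)=\sup_{p\in\R^N}\{p\cdot z-T\,H(p)\},
$$
so that the test functions are the functions $c+L(\cdot-x_0)$.

\subsection{Preliminaries}\label{subsec: prelim}

The only result we quote is the Hopf-Lax formula \cite{BE} (see also \cite[Theorem 3.8]{DM}, where the opposite sign convention is used): \emph{if $H:\R^N\to\R$ is convex and $u_0\in\Lip(\R^N)$, then}
\begin{equation}\label{HL}
S_T^+u_0(z)=\min_{y\in\R^N}\{u_0(y)+L(z-y)\}\qquad\forall z\in\R^N.
\end{equation}

The formula is often stated with an infimum, so we include the standard reason why it is attained. The function $L$ is lower semicontinuous, being a supremum of affine functions. Restricting that supremum to $|p|\leq R:=\Lip(u_0)+1$ gives
$$
u_0(y)+L(z-y)\geq u_0(z)+|z-y|-T\max_{|p|\leq R}H(p).
$$
Thus the function minimized in \eqref{HL} is lower semicontinuous and tends to $+\infty$ as $|y|\to\infty$.

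\subsection{Proof of Theorem \ref{thm: main}}\label{subsec: proof}

\begin{proof}
\emph{Necessity.} Let $u_T=S_T^+u_0$ with $u_0\in\Lip(\R^N)$. By \eqref{HL}, the test functions $u_0(y)+L(\cdot-y)$, $y\in\R^N$, all lie above $u_T$, and at each point one of them equals $u_T$.

\emph{Sufficiency.} By hypothesis, there is a family of test functions $\varphi_i=c_i+L(\cdot-y_i)$, $i\in I$, such that
\begin{equation}\label{envelope}
u_T=\inf_{i\in I}\varphi_i .
\end{equation}
Put $M:=\Lip(u_T)$ and define
\begin{equation}\label{datum}
u_0(y):=\inf_{i\in I}\{c_i+M|y-y_i|\}.
\end{equation}
For all $y,q\in\R^N$ and $i\in I$, the Lipschitz bound and $u_T\leq\varphi_i$ give
\begin{equation}\label{key}
u_T(y+q)\ \leq\ u_T(y_i+q)+M|y-y_i|\ \leq\ c_i+M|y-y_i|+L(q).
\end{equation}
By \eqref{envelope}, $L(q)$ is finite for some $q$, so \eqref{key} shows that $u_0(y)>-\infty$ for every $y$. Hence $u_0$ is a real-valued infimum of $M$-Lipschitz functions, and is itself $M$-Lipschitz.

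Taking $q=z-y$ in \eqref{key}, and then the infimum over $i$ and $y$, we get $u_T(z)\leq S_T^+u_0(z)$ for all $z$. On the other hand, the choice $y=y_i$ in \eqref{HL}, together with $u_0(y_i)\leq c_i$, gives $S_T^+u_0\leq\varphi_i$ for every $i$. By \eqref{envelope}, this means $S_T^+u_0\leq u_T$. Therefore $S_T^+u_0=u_T$.
\end{proof}

\begin{remark}\label{rmk: backward}
The datum \eqref{datum} depends on the family chosen in \eqref{envelope}. Let us compare it with the backward datum $S_T^-u_T(y)=\sup_{q}\{u_T(y+q)-L(q)\}$ used in \cite{CP24,EZ20,EZ22}.
\begin{enumerate}
\item The two can differ. Take $N=1$, $H(p)=p^2/2$ and $u_T(z)=-|z|$. For $|a|\geq T$, the test function
$$
\frac{T}{2}-|a|+\frac{(z-a)^2}{2T}=-z\operatorname{sgn}a+\frac{(z-a+T\operatorname{sgn}a)^2}{2T}
$$
lies above $u_T$ and touches it at $z=a-T\operatorname{sgn}a$. These points cover $\R$. For this family, \eqref{datum} gives $u_0(y)=T/2-|y|$, whereas $S_T^-u_T(0)=0$.

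\item The two agree when the family is all of $\mathcal{F}_T(u_T)$. Indeed, \eqref{key} gives $S_T^-u_T\leq u_0$. The reverse inequality holds because $S_T^-u_T(y)+L(\cdot-y)\in\mathcal{F}_T(u_T)$ for each $y$. So the identity $S_T^+S_T^-u_T=u_T$ for $u_T\in\mathcal{R}_T$, which is an input in \cite{EZ22}, is here a consequence of the proof.
\end{enumerate}
\end{remark}

\subsection{Proof of Corollary \ref{cor: inf}}\label{subsec: cor}

\begin{proof}
The proof of sufficiency used the touching condition only through \eqref{envelope}, and it produced a datum with $\Lip(u_0)\leq\Lip(u_T)$. This is (i). By \eqref{HL}, each element of $\mathcal{R}_T$ is an infimum of test functions. An infimum of elements of $\mathcal{R}_T$ is then an infimum of test functions too, and (ii) follows from (i).
\end{proof}

\section{Conclusions and open questions}\label{sec: conclusions}

We have derived the characterization of $\mathcal{R}_T$, for every convex $H:\R^N\to\R$, from the forward Hopf-Lax formula alone. In terms of the infimal convolution $(f\,\square\,g)(z)=\inf_y\{f(y)+g(z-y)\}$, the argument can be summarized as follows. The touching condition gives $u_T=g\,\square\,L$ for some $g$, which may be irregular or take the value $+\infty$. The Lipschitz bound gives $u_T=u_T\,\square\,M|\cdot|$. Hence
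$$
u_T=(g\,\square\,L)\,\square\,M|\cdot|=(g\,\square\,M|\cdot|)\,\square\,L,
$$
and $g\,\square\,M|\cdot|$ is the Lipschitz datum \eqref{datum}. The convexity of $H$ is needed only for \eqref{HL}.

\textbf{Open question.} Inequality \eqref{key} relies on translation invariance, which is lost for Hamiltonians $H(x,p)$. We have not determined for which non-smooth $H(x,p)$, convex in $p$, an envelope of sufficiently steep cones still provides an initial datum, once $L(z-y)$ is replaced by the minimal action from $y$ to $z$.

\end{document}
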